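\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Case of the Blind Encoder: Separating Encoder-Only from
Encoder-Decoder Transformers on a Numerical Graph Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoder-only transformers let the source attend to the target.
Encoder-decoder, encoder-encoder and source-first decoder-only models do not.
\citet{fry24} singled out this difference when asking why only the first kind
reliably learnt the path-star task. We prove that it changes what can be
computed, with no complexity assumption and no limit on the encoder's
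computation. In our task the source lists a graph on $m$ nodes, the target
gives real node weights, and the model must say whether the total edge cost is
just under or just over a budget. Three encoder-only layers of constant width
solve it. A constant-depth, polynomial-size softmax model of the other kinds,
with $O(m)$ target tokens, cannot beat chance unless its width is
$\tilde\Omega(\sqrt m)$. This assumes exact arithmetic, at most exponentially
large parameters, linearly embedded numbers, and an inverse-polynomial margin
whose exponent depends on the depth. The bound is tight, and hypergraphs raise
it to $m^{1-\delta}$. At an exponentially small margin, polynomial depth or
width is needed however the node weights are embedded. We also separate the two
parameterizations in RASP, over a polynomial vocabulary.
\end{abstract}

\section{Introduction}

The common transformer parameterizations are built from the same parts, so it
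is tempting to see the choice among them as a matter of efficiency. The
path-star task of \citet{bach24} suggests otherwise. \citet{fry24} trained four
kinds of model on it, and only the encoder-only model solved it consistently.
The encoder-encoder model \citep{ghaz19} did not, although it is also
non-causal and was trained in the same way. He raised this as perhaps the
biggest open question of the study and identified one structural difference.
The encoder-only model is the only one of the four in which the representation
of the source depends on the target.

We call the other models \emph{target-blind}. Blindness is what allows a source
to be encoded once and cached, and it is not obvious that it costs anything.
Every target token can still attend to every source token at every layer, and
the encoder can prepare whatever tables it likes.
\textbf{We exhibit a numerical graph task on which blindness raises the
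required width from a constant to a polynomial, no matter how powerful the
encoder is.} Our results concern what the models can represent. We define the
task in Sec.~\ref{sec:task} and the models in Sec.~\ref{sec:models}, and give
the results with their conditions in Sec.~\ref{sec:results}.

\subsection{The budget task}\label{sec:task}

Fix an integer $r\ge2$. A graph $G$ is a set of $r$-element subsets of
$[m]=\{1,\dots,m\}$, called edges, so $r=2$ gives ordinary graphs. There are
$n=\binom mr$ possible edges. Given node weights $x\in[0,1]^m$, the cost of $G$
is
\begin{equation}
 f_G(x)=\sum_{U\in G}\ \prod_{u\in U}x_u .
\end{equation}

The source lists the edges in any order. As in the path-star task, an edge is
tokenized as its nodes followed by `$|$'. The list is padded to $n$ edges using
a dummy node $0$ of weight $0$. The target side has one token for each node,
holding its weight, and one token holding a budget $y$. It may also contain
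blank scratch tokens. We write $T$ for its total length.

We draw $x$ uniformly, draw a uniform sign $\sigma$, and set
$y=f_G(x)+\sigma\eps$ for a margin $0<\eps<1/4$. The model outputs a logit $F$
and is correct if $\sigma F\ge1$. We will allow exponentially large parameters,
so the threshold $1$ only excludes exponentially small logits. Chance accuracy
is $1/2$.

\subsection{Target-blind models}\label{sec:models}

A target-blind model reaches the source only through attention. We call one use
of one head by one target token a \emph{read}. A read of dimension $d$ is a map
\begin{equation}\label{eq:read}
 q\in\R^d\ \longmapsto\
 \Big(\frac{\sum_j e^{s_j}v_j}{\sum_j e^{s_j}},\ \log\sum_j e^{s_j}\Big)
 \in\R^{d+1},\qquad s_j=\langle q,\kappa_j\rangle+\beta_j .
\end{equation}
The keys $\kappa_j$, values $v_j$ and biases $\beta_j$ are \emph{arbitrary}
functions of the source, and may differ from read to read.

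Everything else is the \emph{decoder}, whose parameters do not depend on the
source. Its inputs are $y$ and a feature vector $e_u(x_u)\in\R^k$ for each
node. The feature maps $e_u$ are arbitrary measurable functions, such as
Fourier features or lookup tables. A linear embedding is the case $k=1$,
$e_u(x_u)=x_u$. The decoder has $L$ layers of at most $50$ stages each. A stage
applies any number of the following operations, in parallel and in exact
arithmetic, to numbers already computed:
\begin{itemize}\itemsep0pt
 \item affine maps and products of two numbers;
 \item ReLU, GELU and SiLU;
 \item softmax, and the normalization $z\mapsto z/\sqrt{\delta+\|z\|^2}$;
 \item reads.
\end{itemize}

This includes standard layers with any attention mask, positional embeddings,
residual connections, layer normalization and gated feed-forward blocks. It
therefore covers encoder-decoder and encoder-encoder models. It also covers
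decoder-only models and prefix language models with the source first. There a
head takes one softmax over source and target together, and by
Eq.~\ref{eq:read} the whole source acts as a single extra key with a known
score and value. A standard model with $H$ heads makes $R=THL$ reads and has
attention width $Hd$.

A \emph{size bound} is a number $N$ that is at least $m+n$, at least $2^L$, at
least the number of scalars in the decoder's computation, and at least the
number of keys in each read. We also require that all parameters, keys, values,
biases and features have absolute value at most $2^N$, and that
$\delta\ge2^{-N}$. A polynomial-size model of constant depth has $N=n^{O(1)}$,
even if its parameters are exponentially large.

\subsection{Why earlier separations do not apply}

\citet{chen24} proved the first unconditional lower bound for multi-layer
decoder-only transformers and deduced that encoders can be much smaller than
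decoders. \citet{ewer24} had given a conditional separation. The proof of
\citet{chen24} rests on the causal mask, so it does not distinguish two
non-causal models. They also show that lower bounds for encoders in their
discrete model would imply new circuit lower bounds. \citet{xie26} proved
communication lower bounds for looped transformers whose cache is frozen at the
raw input embeddings. Their argument needs each cached vector to depend on only
one party's share of the input, which fails once there is an encoder.
\citet{ahv26} characterize encoder-decoder transformers logically. Empirically,
letting earlier tokens see later ones helps when prompts are repeated
\citep{lev25}, and joint attention outperformed cross-attention in the image
generators of \citet{esser24}, where the target tokens are real vectors. We
know of no earlier unconditional separation between multi-layer softmax
encoder-only models and non-causal models with an unrestricted encoder.

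We combine several older ideas. Comparing numbers of Taylor coefficients to
rule out a composition of functions of few variables goes back to Hilbert's
thirteenth problem \citep[see][]{vit04}. \citet{abel80} used second derivatives
to bound smooth communication. Counting polynomial pieces is standard for
bounding VC dimension \citep{bart98} and approximation error
\citep{tel16,yar17}. Our RASP bound uses cell sampling \citep{pan10,lar12}, and
is close to the matrix--vector bound of \citet{cliff15}.

\section{Methods and Results}\label{sec:results}

We first solve the task with an encoder-only model and then show that
target-blind models fail. After that we test several other explanations for the
gap. Hidden constants may depend on $r$. The proofs of the theorems are in the
appendices.

\subsection{An encoder-only solution}

\begin{theorem}\label{thm:upper}
There is an encoder-only softmax transformer with $r+1$ layers, width $O(r)$,
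gated ReLU feed-forward blocks, linearly embedded numbers and parameters of
size $n^{O(1)}/\eps$ that is correct for every graph, edge order, $x$ and
$\sigma$. The same holds for a decoder-only model if the target tokens are
placed before the source.
\end{theorem}

Each edge fetches the weights of its nodes and multiplies them at its `$|$'
token, and one head adds up the products (Appx.~\ref{app:constructions}). The
first of these steps is the one a target-blind model cannot take.

\subsection{Failure of target-blind models}

Let $p_G$ be the probability over $x$ that a model is correct for \emph{both}
signs. Its accuracy on $G$ is at most $(1+p_G)/2$.

\begin{theorem}\label{thm:main}
For each $r\ge2$ there is a constant $C$ with the following property. Fix a
decoder as in Sec.~\ref{sec:models}, with $L$ layers, $R$ reads of dimension
$d$, $k$ features per weight and size bound $N$. Suppose that
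\begin{equation}\label{eq:small}
 C\,L^2\,(R\,d^{\,r}+mk)\log N\ \le\ n .
\end{equation}
Then all but at most $2^{n/2}$ of the $2^n$ graphs $G$ satisfy
\begin{equation}\label{eq:chance}
 p_G\ \le\ \frac1N+\eps^{1/r}N^{CL^2k^4}
\end{equation}
for every $\eps$ and every choice of keys, values, biases and feature maps
within the size bound.
\end{theorem}

The number of keys enters Eq.~\ref{eq:small} only through $\log N$. Thus the
encoder may store the graph many times over, in any form, and it does not help.

The reason is geometric. To beat chance, the model's decision boundary must
follow the surface $y=f_G(x)$. The mixed derivatives of order $r$ of that
surface, at any one point, list the edges of $G$. Near one point, however, a
read affects these derivatives through only $O(d^r)$ numbers, however many keys
it has. So all of $G$ would be described by about $Rd^r$ numbers.

Three things stand between this idea and a proof. Surfaces can be close without
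having close derivatives. A real number can hold many bits. And an arbitrary
feature map has no derivatives at all. We handle the first two by replacing the
model with a piecewise polynomial one. For the third, we show that nearly
optimal feature maps can always be chosen to be piecewise algebraic
(Appx.~\ref{app:main}).

\begin{corollary}\label{cor:main}
Fix $r\ge2$, $a\ge2$ and $\gamma>0$. Consider standard target-blind
transformers in exact arithmetic whose lengths and widths are at most $n^a$,
whose parameters, keys, values, biases and features are at most $2^{n^a}$ in
size, and whose normalizations have $\delta\ge2^{-n^a}$. Suppose they have
accuracy at least $1/2+\gamma$ on a uniformly random graph. There are constants
$C',c>0$ such that the following hold for large $m$.
\begin{enumerate}\itemsep0pt
 \item[(i)] If $L\le a$, $k=1$ and $\eps\le n^{-C'}$, then
 $THd^{\,r}=\Omega(n/\log n)$.
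 \item[(ii)] If $L,k\le\log^a n$ and $\eps\le2^{-\log^{C'}n}$, then
 $THd^{\,r}\ge n/\log^{O(1)}n$.
 \item[(iii)] If $T=O(m)$ and $\eps=2^{-n}$, then $\max(L,H,d,k)\ge n^c$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $N=n^{O(1)}2^L$. In (i) and (ii) the right side of Eq.~\ref{eq:chance} is
$o(1)$ for large $C'$, so Eq.~\ref{eq:small} must fail. Since $m=O(\sqrt n)$,
the term $mk$ is negligible, and $R=THL$ gives the claims. In (iii), suppose
that all four quantities are below $n^c$ with $c=1/(4r+20)$. Then
$L^2k^4\log N=O(n^{1/4})$, so the right side of Eq.~\ref{eq:chance} is $o(1)$.
The left side of Eq.~\ref{eq:small} is $O(n^{3/4})$. Theorem~\ref{thm:main} now
contradicts the assumed accuracy.
\end{proof}

With $T=O(m)$, part (i) gives width $Hd=\tilde\Omega(m^{1-1/r})$, against
$O(r)$ for the encoder-only model. \textbf{In this setting, for large $r$, a
single target token must be almost wide enough to hold the entire target.}

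\subsection{Other explanations for the gap}

\subsubsection{Alternative hypothesis: it is the depth or the embedding}

A blind model might only need more layers, or a better embedding of the node
weights. Parts (ii) and (iii) rule out both once the margin is small enough.
The encoder-only model meets these smaller margins at the same depth and width.

\subsubsection{Alternative hypothesis: it is a lack of scratch tokens}
\label{sec:scratch}

\citet{fry24} observed that the `$|$' tokens can serve as working memory, and
Theorem~\ref{thm:upper} uses them in this way. We can offer the blind model
scratch tokens in their place. By parts (i) and (ii), a model of
polylogarithmic width then needs $n/\log^{O(1)}n$ of them, which is nearly
enough to copy out the source.

Corollary~\ref{cor:main} also holds for models that sample tokens from their
softmax outputs over several rounds, with a vocabulary of size at most $n^a$.
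In that case $L$ counts the layers of all rounds together
(Appx.~\ref{app:sampling}).

\subsubsection{How much width is enough?}

For ordinary graphs the lower bound has the correct exponent.

\begin{theorem}\label{thm:tight}
For $r=2$ and a suitable encoder, there is a target-blind softmax transformer
with $O(1)$ decoder layers and heads, $O(m)$ target tokens, width $O(\sqrt m)$,
linearly embedded numbers and parameters of size $n^{O(1)}/\eps$ that is
correct on every input.
\end{theorem}

So for $r=2$ and $T=O(m)$, in the setting of Corollary~\ref{cor:main}(i), the
least width is $\tilde\Theta(\sqrt m)$ with a blind source and $O(1)$
otherwise.

\subsection{RASP}\label{sec:rasp}

Finally, we turn to RASP \citep{weiss21}, the symbolic model in which
\citet{fry24} analyzed the path-star task. Here element-wise operations are
arbitrary, so a program can take numbers apart into digits. Let $r=2$, let the
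weights be integers in $\{0,\dots,2^b-1\}$ with $b\ge4$, and let $y$ be an
integer. The task is to decide whether $f_G(x)\le y$.

An encoder-only program needs four select--aggregate operations. The first
copies each weight to the source tokens with that label. The next two shift the
weights of an edge onto its `$|$'. The last averages $n$ times their product
over the `$|$' tokens. All numbers have $O(b+\log m)$ bits.

A target-blind program has $T\le2m$ target tokens and $H$ operations that read
the source. For each of these operations, an arbitrary encoder gives each of
the $3n$ source tokens a key and a value. Both are $p$-bit integers, where
$p\ge\log_2n$. Every target token supplies a query. The operation selects the
keys that satisfy a fixed comparison with the query ($=$, $\ne$, $<$, $\le$,
$>$ or $\ge$), and returns the count and the mean of the selected values.
Between these operations the target side may compute anything at all.

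\begin{theorem}\label{thm:rasp}
There is a constant $c>0$ such that, for large $m$, every target-blind RASP
program that is correct on all inputs has $H\log(Hp)\ge cb$ or $Hp\ge cm$.
\end{theorem}

With $b=\lceil\log_2m\rceil$ the vocabulary is polynomial, and for
polylogarithmic $p$ we get $H=\Omega(\log m/\log\log m)$. With
$b=\lceil\sqrt m\rceil$ and $p=O(b)$ we get $H=\Omega(\sqrt m/\log m)$. The
proof is in Appx.~\ref{app:rasp}.

\section{Conclusion}

The path-star experiments suggested that two non-causal parameterizations
differ in an important way, and pointed to whether the source can condition on
the target. We have shown that this property alone can make a polynomial
difference in size. In an encoder-only model, every source token can do work on
the current target. A cached source can only answer reads, and locally each
read is worth a number of coefficients set by the head dimension. On the budget
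task, at the margins we consider, no amount of computation in the encoder makes
up for this.

\section{Limitations}

We do not explain the training outcomes of \citet{fry24}. All four of those
models can represent the path-star task, so the gap observed there is one of
learning. We show that the structural difference he identified has provable
consequences, on a different task. We also do not show that gradient descent
finds the solution of Theorem~\ref{thm:upper}.

Theorem~\ref{thm:main} needs a small margin. It is informative only when
$\log(1/\eps)$ exceeds a multiple of $L^2k^4\log N$. It says nothing about a
fixed margin, or about weights supplied digit by digit. The budget must enter
linearly, and the arithmetic must be exact, since rounding can itself be used
to extract digits. These conditions keep the decoder from simulating general
Boolean circuits on the digits, which is why the barrier of \citet{chen24} does
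not arise.

Theorem~\ref{thm:rasp} has none of these conditions, but it covers only
selection by comparisons and programs that never err. A polynomial separation
for softmax models on symbolic tokens from a polynomial vocabulary remains
open.

\appendix

\section{Constructions}\label{app:constructions}

\subsection{Proof of Theorem~\ref{thm:upper}}

Each token carries a constant $1$ and flags for its type. Its node label and
its position are each encoded as one of a set of equally spaced points on the
unit circle. It has one coordinate for $x_u$ and one for $y$, which are zero
where these are absent, and $O(r)$ working coordinates.

Distinct points on either circle have inner product at most $1-n^{-O(1)}$.
Scale the scores by $n^{O(1)}\log(1/\eps)$. Then, for any fixed $c$, a head can
place all but $\eps/n^{c}$ of its mass on the target token with a given label,
or on the token at a fixed offset, or uniformly on the tokens of a given type.

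In layer 1, every source token labelled $u$ copies $x_u$. In layer 2, each
`$|$' uses $r$ heads to copy these numbers from the $r$ tokens before it. The
feed-forward blocks of layers $2,\dots,r$ multiply them one factor at a time,
using $\mathrm{ReLU}(z)\,z'=zz'$ for $z\ge0$. In layer $r+1$, one head averages
the products over the `$|$' tokens, which gives $f_G(x)/n$, and another head
copies $y$.

All the numbers that are copied or averaged are $O(n)$. So for large $c$ the
last token holds $y-f_G(x)$ up to an error of $\eps/2$, and multiplying by
$2/\eps$ gives a correct logit. If the target tokens come first, all the
attention we used points backwards. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

Add isolated nodes so that $m=s^2$, and split the nodes into $s$ groups of size
$s$. Let $A$ be the strictly upper triangular adjacency matrix, so that
$f_G(x)=\sum_{I,J}x_I^\top A_{IJ}x_J$, summed over pairs of groups. Assign one
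target token to each of the $m$ pairs $(I,J)$. Groups and pairs are addressed
by points on a circle, as above.

A gated feed-forward block moves each $x_v$ to the coordinate given by the
index of $v$ within its group. Two self-attention heads then average over the
groups $I$ and $J$, which gives $x_I$ and $x_J$ to token $(I,J)$.

For every pair $(I,J)$ and every $v\in J$, the encoder supplies a key holding
the address of the pair and the one-hot index of $v$. Its value is column $v$
of $A_{IJ}$. A query holding that address and $\lambda x_J$ returns
\[
 o_\lambda=A_{IJ}\,\mathrm{softmax}(\lambda x_J)
 =\tfrac1sA_{IJ}\big(\mathbf 1+\lambda(x_J-\bar x\mathbf 1)\big)+O(\lambda^2),
\]
where $\bar x$ is the mean of $x_J$. A second head returns $o_0$. Hence
\[
 A_{IJ}x_J=\tfrac s\lambda(o_\lambda-o_0)+s\bar x\,o_0+O(s\lambda).
\]
Two gated blocks compute $x_I^\top A_{IJ}x_J$ from this, and the budget token
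averages over all pairs. The total error in $f_G(x)$ is $O(m^2\lambda)$, plus
attention leakage, which is negligible at score scale $n^{O(1)}\log(1/\eps)$.
Take $\lambda$ to be a small multiple of $\eps/m^2$ and finish as before. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Tools}

We use three published results. A set is \emph{defined by} some polynomials if
it is a Boolean combination of conditions on their signs.

\begin{fact}[\citealp{bpr05}]\label{f:signs}
The realizable sign conditions of $s$ polynomials of degree at most $D$ on
$\R^\nu$ have at most $(10sD)^\nu$ connected components in total.
\end{fact}

\begin{fact}[{\citealp[Theorem 14.16]{bpr06}}]\label{f:qe}
Take a formula over the reals with $\ell$ free variables, one block of $k$
quantified variables, and $s$ polynomials of degree at most $D$, where $D\ge2$.
The set it describes is defined by $(sD)^{O(k\ell)}$ polynomials of degree
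$D^{O(k)}$.
\end{fact}

\begin{fact}[\citealp{vc71}]\label{f:vc}
Suppose that a family of events has at most $\Pi$ distinct traces on any $2s$
points, where $s\ge2/\alpha^2$. Draw $s$ independent points. With probability
at least $1-4\Pi e^{-s\alpha^2/8}$, every event in the family has empirical
frequency within $\alpha$ of its probability.
\end{fact}

We apply Fact~\ref{f:vc} only to semialgebraic families, where no measurability
problem arises.

A \emph{spline} is a continuous piecewise polynomial function of one variable,
whose pieces we take to be half-open intervals. A \emph{circuit} has affine
gates of any fan-in, product gates of fan-in two, and spline gates. All our
circuits have depth $O(L)$, and their splines have $N^{O(1)}$ pieces and degree
$N^{O(1)}$. The \emph{pattern} of a circuit at an input records which piece
each spline gate uses. Fixing a pattern turns every gate into a polynomial.

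\begin{lemma}\label{lem:patterns}
Suppose that the inputs of a circuit with $S$ gates are affine functions of
$\nu$ variables. Then at most $(SN^L)^{O(L\nu)}$ patterns occur. Under each of
them every gate is a polynomial of degree $N^{O(L)}$, and the set where the
pattern occurs is defined by $SN^{O(1)}$ such polynomials.
\end{lemma}

\begin{proof}
Each level multiplies the degree by at most $N^{O(1)}$. Fix the pieces used
below some level. The pieces used at that level are then determined by the
signs of $SN^{O(1)}$ polynomials, one for each gate and breakpoint. By
Fact~\ref{f:signs} there are $(SN^L)^{O(\nu)}$ possibilities. Multiply over the
$O(L)$ levels. A pattern occurs exactly where all of its sign conditions hold.
\end{proof}

\subsection{A piecewise polynomial model}

\begin{lemma}\label{lem:surrogate}
There is a circuit $\tilde F(e,y)$ with $N^{O(1)}$ gates that is within $1/2$
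of the model's logit for all $e\in[-2^N,2^N]^{mk}$ and $y\in[-1,n+1]$. It has
one subcircuit for each read, with $d$ inputs and $d+1$ outputs. The remaining
gates, which we call the outer circuit, do not depend on the keys, values or
biases.
\end{lemma}

\begin{proof}
One stage turns a bound $2^a$ on all computed numbers into $2^{O(a+N)}$. There
are $O(L)$ stages and $2^L\le N$, so all numbers are at most $2^a$ for some $a$
with $N\le a\le N^{O(1)}$. On inputs of size at most $2^{a+1}$, each operation
is $2^{O(a)}$-Lipschitz. It is therefore enough to approximate each operation
on that range, within $2^{O(a)-K/2}$, by a circuit of constant depth. Here
$K=N^{O(1)}$ is an integer equal to a large constant multiple of $aL$.

For scores $s_j$, put $Z_j=\sum_i\exp(\min(s_i-s_j,K))\ge1$. If no term of
$Z_j$ is clipped, then $1/Z_j$ is the softmax weight of $j$ and
$s_j+\log Z_j=\log\sum_ie^{s_i}$. Otherwise $1/Z_j$ and the true weight are
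both at most $e^{-K}$. So the numbers $1/Z_j$ approximate the softmax, and
$\sum_j(s_j+\log Z_j)/Z_j$ approximates the last output of a read.

It remains to approximate a few functions of one variable within $O(2^{-K})$.
ReLU is already a spline. Outside $[-K,K]$, the functions $\exp(\min(z,K))$,
GELU and SiLU are that close to a constant or to ReLU. Inside it we use Taylor
polynomials on unit intervals. For $1/z$, $\log z$ and $z^{-1/2}$, which we
need only on $[2^{-2K},2^{2K}]$, we use Taylor polynomials on the intervals
$[2^j,2^{j+1}]$. In each case the function extends analytically, with bound
$2^{O(K)}$, to the disc about the midpoint whose radius is the length of the
interval. So degree $O(K)$ suffices. Adding an affine correction of size
$O(2^{-K})$ on each bounded piece makes the result continuous.
\end{proof}

Fix $G$ and its reads, and write $f=f_G$. Say that $(x,e)$ \emph{succeeds} if
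\[
 \tilde F(e,f(x)-\eps)\le-\tfrac12\quad\text{and}\quad
 \tilde F(e,f(x)+\eps)\ge\tfrac12 .
\]
By Lemma~\ref{lem:surrogate}, $(x,e(x))$ succeeds with probability at least
$p_G$.

\subsection{Replacing the feature maps}

\begin{lemma}\label{lem:tame}
There are maps $\tilde e_u:[0,1]\to[-2^N,2^N]^k$ such that $(x,\tilde e(x))$
succeeds with probability at least $p_G-1/N$, and the graph of each
$\tilde e_u$ is defined by $N^{O(L^2k^3)}$ polynomials of degree $N^{O(Lk)}$.
\end{lemma}

\begin{proof}
We replace the maps one at a time. Fix $u$ and put $\alpha=1/(2mN)$. A
\emph{context} is a random choice of the other weights, together with their
features under the current maps. Let $g(x_u,e)$ be the probability of success
over contexts when node $u$ has weight $x_u$ and feature vector $e$.

On $2s$ fixed contexts, success is decided by $4s$ copies of $\tilde F$ whose
inputs are affine in the $k+1$ variables $(x_u,e)$. By Lemma~\ref{lem:patterns}
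and Fact~\ref{f:signs}, there are $(sN^L)^{O(Lk)}$ possible outcomes. By
Fact~\ref{f:vc}, there is a sample of $s=N^{O(1)}$ contexts whose success
frequency $\hat g$ satisfies $|\hat g-g|\le\alpha$ everywhere.

Success is a closed condition because $\tilde F$ is continuous. So the
maximizers of $\hat g(x_u,\cdot)$ on $[-2^N,2^N]^k$ form a nonempty compact
set. Let $\tilde e_u(x_u)$ be the lexicographically least of them. For every
$x_u$,
\[
 g(x_u,\tilde e_u(x_u))\ \ge\ \hat g(x_u,e_u(x_u))-\alpha
 \ \ge\ g(x_u,e_u(x_u))-2\alpha .
\]
The $m$ replacements therefore lose at most $1/N$ in total.

The level sets of $\hat g$ are defined by $N^{O(L^2k)}$ polynomials of degree
$N^{O(L)}$. Saying that $e$ is the least maximizer takes one block of $k$
universal quantifiers, with $k+1$ free variables. Fact~\ref{f:qe} gives the
stated bounds.
\end{proof}

The new maps depend on $G$. We account for this in Lemma~\ref{lem:count}.

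\subsection{The decision boundary reveals the graph}

Let $w=(e,y)$ be an input of $\tilde F$ with pattern $\pi$, and let $F^\pi$ be
the output polynomial under that pattern. Suppose that
$\partial_yF^\pi(w)\ne0$. Given directions $\xi_1,\dots,\xi_m\in\R^k$, define
$\phi$ near $0\in\R^m$ by
\begin{equation}\label{eq:phi}
 F^\pi\big(e_1+h_1\xi_1,\dots,e_m+h_m\xi_m,\ \phi(h)\big)=F^\pi(w),
 \qquad\phi(0)=y .
\end{equation}
For $U\subseteq[m]$, let $\partial_U$ differentiate once in each variable of
$U$. For $1\le|U|\le r$, repeated implicit differentiation gives
\begin{equation}\label{eq:implicit}
 \partial_U\phi(0)=P_U\big/\big(\partial_yF^\pi(w)\big)^{2|U|-1}.
\end{equation}
Here $P_U$ is a fixed polynomial of degree $O(r)$ in $(\xi_u)_{u\in U}$ and in
the derivatives of $F^\pi$ at $w$ of order at most $r$.

Call $G$ \emph{exposed} if there are reads within the size bound, a point $w$
and directions $\xi$ as above such that, for every $r$-element set $U$,
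\[
 U\in G\iff\partial_U\phi(0)>\tfrac12 .
\]

\begin{lemma}\label{lem:expose}
If $G$ is not exposed, then $(x,\tilde e(x))$ succeeds with probability at most
$\eps^{1/r}N^{O(L^2k^4)}$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the probability of success, and put
$\Gamma(x,z)=\tilde F(\tilde e(x),f(x)+z)$.

\emph{Choosing a level.} A semialgebraic function of one variable is analytic
outside a finite set. Call $(x,z)\in(0,1)^m\times\R$ \emph{generic} if it has a
neighbourhood on which every $\tilde e_u$ is analytic and the pattern is
constant. The other points form a semialgebraic set of dimension at most $m$.
So for almost every $x$, only finitely many $z$ are non-generic. For such an
$x$, the function $\Gamma(x,\cdot)$ is a spline. It takes only finitely many
values at points that are non-generic or have $\partial_z\Gamma=0$. If $x$
succeeds, it takes every value in $(-1/2,1/2)$ at some $|z|<\eps$. By Fubini's
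theorem, there is a $\tau$ for which
\[
 Z=\{\text{generic }(x,z):\ |z|<\eps,\ \Gamma(x,z)=\tau,\
 \partial_z\Gamma(x,z)\ne0\}
\]
projects onto a set of $x$ of measure at least $\gamma$.

Near each of its points, $Z$ is the graph of an analytic function $z=\psi(x)$.
Thus $\psi_U=\partial_U\psi$ is a function on $Z$, with $\psi_\emptyset=z$. At
a point of $Z$, take $w=(\tilde e(x),f(x)+z)$ and $\xi_u=\tilde e_u'(x_u)$ in
Eq.~\ref{eq:phi}. Since $\partial_U$ differentiates each variable only once, no
higher derivative of $\tilde e_u$ arises, and the chain rule gives
\begin{equation}\label{eq:psi}
 \psi_U+\partial_Uf(x)=\partial_U\phi(0).
\end{equation}

\emph{Counting on a plane.} Let $|U|<r$, $u\notin U$ and $c\in\R$. Fix all
weights except $x_u$, which leaves a plane with coordinates $(x_u,z)$. We claim
that at most $\Lambda=N^{O(L^2k^4)}$ points of $Z$ in this plane have
$\psi_U=c$ and $\psi_{U\cup\{u\}}\ne0$.

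We may assume that the plane meets $Z$. On it, $e_v$ and $\xi_v$ are constants
for $v\ne u$. Treat $(x_u,z,e_u)$ as $k+2$ free variables. By
Lemma~\ref{lem:patterns}, $N^{O(L^2k)}$ patterns occur. For each of them,
Eqs.~\ref{eq:implicit} and~\ref{eq:psi} express $\psi_U$ as a rational function
of these variables of degree $N^{O(L)}$. For $U=\emptyset$ this function is
just $z$.

Let $Y\subseteq\R^{k+2}$ be the set where $e_u=\tilde e_u(x_u)$,
$\tilde F=\tau$, and the rational function of the current pattern is defined
and equals $c$. By Lemma~\ref{lem:tame}, $Y$ is defined by $N^{O(L^2k^3)}$
polynomials of degree $N^{O(Lk)}$. By Fact~\ref{f:signs}, it has at most
$\Lambda$ components. Near a point that we are counting, $Y$ is the lift of the
part of the curve $Z\cap\text{plane}$ where $\psi_U=c$. The derivative of
$\psi_U$ along this curve is $\psi_{U\cup\{u\}}\ne0$, so the point is isolated
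in $Y$. This proves the claim.

\emph{From values to derivatives.} Put $\theta_j=\eps(4\eps)^{-j/r}$, so that
$\theta_0=\eps$ and $\theta_r=1/4$. For $|U|=j<r$ and $u$ larger than every
element of $U$, let
\[
 Z_{U,u}=\{\text{points of }Z:\ |\psi_U|\le\theta_j,\
 |\psi_{U\cup\{u\}}|>\theta_{j+1}\}.
\]
On each plane as above, the change of variables formula and the claim give
\[
 \theta_{j+1}\int_{Z_{U,u}\cap\,\text{plane}}|dx_u|
 \ \le\ \int_{Z_{U,u}\cap\,\text{plane}}|d\psi_U|
 \ \le\ 2\theta_j\Lambda .
\]
Integrating over the other weights shows that $Z_{U,u}$ projects onto a set of
measure at most $2\Lambda(4\eps)^{1/r}$. There are at most $m^r$ pairs $(U,u)$.

Suppose that $\gamma>2m^r\Lambda(4\eps)^{1/r}$. Then some point of $Z$ lies in
no $Z_{U,u}$. At that point $|\psi_\emptyset|\le\theta_0$, and adding elements
in increasing order gives $|\psi_U|\le1/4$ for every $r$-element set $U$. For
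such a set, $\partial_Uf$ is $1$ if $U\in G$ and $0$ otherwise. By
Eq.~\ref{eq:psi}, $G$ is exposed.
\end{proof}

\subsection{Few graphs are exposed}

\begin{lemma}\label{lem:count}
At most $N^{O(L^2(Rd^r+mk))}$ graphs are exposed.
\end{lemma}

\begin{proof}
Regard the outputs of the reads as free inputs of the outer circuit. That
circuit is the same for all graphs and has $mk+1+R(d+1)$ inputs. By
Lemma~\ref{lem:patterns}, it has $N^{O(L^2(Rd+mk))}$ patterns. We fix one of
them and count the graphs exposed with it.

Let $G$ be exposed at $w$, with full pattern $\pi$. Under $\pi$, read $i$ is a
polynomial map $\Phi_i:\R^d\to\R^{d+1}$. Expand it about the query it receives
at $w$. Let $A_i$ be its Taylor polynomial of degree $r-1$, and let $B_i$ be
the homogeneous term of degree $r$. Let $F^\flat(w';\eta)$ be the output at an
input $w'$ when each read $i$ is replaced by $A_i+\eta_i$, where
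$\eta_i\in\R^{d+1}$. Let $E_i$ be the Jacobian of the $i$th query with respect
to $w'$, at $w'=w$ and $\eta=0$. Since $r\ge2$, this is also the Jacobian of
that query in $F^\pi$.

Let $\eta_i(h)$ be the value of $\Phi_i-A_i$ at the query that read $i$
receives in $F^\pi(w+h)$. Then $F^\pi(w+h)=F^\flat(w+h;\eta(h))$ exactly, and
$\eta_i(h)=B_i(E_ih)+O(\|h\|^{r+1})$. Expanding to first order in $\eta$ gives
\begin{equation}\label{eq:jet}
 F^\pi(w+h)=F^\flat(w+h;0)+\sum_{i=1}^R S_i(E_ih)+O(\|h\|^{r+1}),
\end{equation}
where $S_i=\langle\nabla_{\eta_i}F^\flat(w;0),B_i\rangle$ is a \emph{scalar}
form of degree $r$ in $d$ variables.

Now take as variables $w$, $\xi$, and the coefficients of all the $A_i$ and
$S_i$. Their number is
\[
 \nu\ \le\ 2mk+1+R\big((d+1)^r+d^r\big)=O(Rd^r+mk).
\]
By Eq.~\ref{eq:jet}, every derivative of $F^\pi$ at $w$ of order at most $r$ is
a polynomial of degree $N^{O(L)}$ in these variables. That polynomial depends
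only on the outer pattern. By Eq.~\ref{eq:implicit},
\[
 U\in G\iff
 2P_U\,\partial_yF^\pi(w)-\big(\partial_yF^\pi(w)\big)^{2r}>0 .
\]
So $G$ is determined by the signs of $n$ fixed polynomials of degree $N^{O(L)}$
in $\nu$ variables. Fact~\ref{f:signs} allows $N^{O(L\nu)}$ possibilities.
Multiplying by the number of outer patterns proves the lemma.
\end{proof}

For large $C$, Eq.~\ref{eq:small} and Lemma~\ref{lem:count} leave at most
$2^{n/2}$ exposed graphs. For every other graph, Lemmas~\ref{lem:tame}
and~\ref{lem:expose} give Eq.~\ref{eq:chance}. This proves
Theorem~\ref{thm:main}. \qed

\subsection{Sampled tokens}\label{app:sampling}

We prove the claim in Sec.~\ref{sec:scratch}. Enlarge $N$ to bound the
vocabulary and the number of sampled tokens. Write each sample as the argmax of
the logits plus independent Gumbel noise. The Gumbel density is bounded by one.
So for each fixed input, with probability $1-O(1/N)$, every argmax wins by at
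least $N^{-4}$ and every noise variable has size at most $N$.

Replace each argmax by a softmax with inverse temperature $2^N$. On the event
above, each replacement errs by $O(N\exp(-2^N/N^4))$. As in
Lemma~\ref{lem:surrogate}, later stages amplify this by at most
$2^{N^{O(1)}}$, so the logit changes by $o(1)$. Now double the logit and fix
the best bounded value of the noise. The result is a decoder in the sense of
Sec.~\ref{sec:models}, with $O(L)$ layers and the same reads, whose average
accuracy is lower by at most $O(1/N)$. The proof of Corollary~\ref{cor:main}
applies to it. \qed

\section{RASP: Proof of Theorem~\ref{thm:rasp}}\label{app:rasp}

Suppose that $H\log(Hp)<cb$ and $Hp<cm$ for a small constant $c$.

\paragraph{Sampling the source.}
Fix $G$. The keys of one operation cut the line into at most $6n+1\le7n$ cells,
which are points and open intervals, and the reply is constant on each cell. A
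\emph{record} consists of an operation, one of its cells and the reply on that
cell. It takes $O(p)$ bits. Pad with dummy records so that there are exactly
$7nH$.

Let $s=\lfloor n/(Kp)\rfloor$, where the constant $K$ is large enough that
there are fewer than $2^{n/6}$ possible lists of $s$ records. For small $c$ we
have $s\ge8mH$. Choose $s$ of the records of $G$ uniformly at random. Call $x$
\emph{settled} if the runs on the two budgets $y=f_G(x)$ and $y=f_G(x)-1$ use
only chosen records. These runs use at most $4mH$ records, so each $x$ is
settled with probability at least
\[
 \Big(\frac{s}{14nH}\Big)^{4mH}\ \ge\ (28KHp)^{-4mH}\ \ge\ 2^{-mb/4},
\]
again for small $c$. We fix a sample for $G$ whose set $X$ of settled inputs
has $|X|\ge2^{3mb/4}$.

Suppose that a graph $G'$ is assigned the same sample, and let $x\in X$. By
induction over the operations, the two runs above receive the same replies
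under $G'$ as under $G$, and so give the same answers. The program is correct
on $G'$, so $f_G(x)-1<f_{G'}(x)\le f_G(x)$. Hence $f_{G'}=f_G$ on $X$.

\paragraph{Few graphs agree on $X$.}
Fix a monomial order, and consider the monomials that are not the leading
monomial of any polynomial vanishing on $X$. They form a basis of the functions
on $X$, so there are $|X|$ of them. They are closed under taking divisors.
Their exponents are below $2^b$, because $\prod_{j<2^b}(x_u-j)$ vanishes on
$X$.

Fewer than $2^m2^{mb/2}\le2^{3mb/4}$ such monomials involve fewer than $m/2$
variables. So one of them involves a set $V$ of at least $m/2$ variables. Its
divisors $x_ux_v$, for pairs $\{u,v\}\subseteq V$, are linearly independent on
$X$. Thus a graph $G'$ with $f_{G'}=f_G$ on $X$ is determined by its edges that
are not inside $V$.

For $m\ge4$ we have $\binom{|V|}2\ge n/6$, so at most $2^{5n/6}$ graphs share
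any one sample. There are fewer than $2^{n/6}$ samples but $2^n$ graphs, which
is a contradiction. \qed

\end{document}
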